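\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\renewcommand\arraystretch{1.3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cutting off the fractional vertices of the metric polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Triangle inequalities cut off all fractional vertices of the standard relaxation of the Boolean quadric polytope. Nikolaev recorded the open question whether polynomially many further inequalities can do the same for the metric polytope $MET(n)$. We prove that $2^{\Omega(n)}$ inequalities are necessary. The proof constructs a fractional vertex of $MET(n)$ whose restriction to every set of at most $\alpha n$ points belongs to the cut polytope, where $\alpha>0$ is an absolute constant. Thus the hierarchy of local relaxations retains fractional vertices of $MET(n)$ up to a linear level. The metric cone likewise has extreme rays, other than cuts, all of whose subspaces up to a linear size embed isometrically into $\ell_1$. In contrast, $O(m^2n^2)$ inequalities cut off all fractional vertices of the 3-SAT relaxation polytope $SATP_{LP}(m,n)$.
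\end{abstract}

\maketitle

\section{Cut polytope and its metric relaxations}

Let $V$ be a set of $n\ge 3$ points. A vector $\sigma\in\{\pm1\}^V$ defines a cut, with coordinates $d(p,q)=1$ if $\sigma_p\ne\sigma_q$ and $d(p,q)=0$ otherwise. The cut polytope $CUT(n)$ is the convex hull of the cuts. The metric polytope $MET(n)$ is given by the triangle inequalities
\begin{gather}
d(p,r)\le d(p,q)+d(q,r), \label{tri}\\
d(p,q)+d(q,r)+d(p,r)\le 2, \label{per}
\end{gather}
for all distinct $p,q,r\in V$. Its integral vertices are the cuts, and its other vertices are called fractional. The covariance mapping identifies $CUT(n+1)$ with the Boolean quadric polytope $BQP(n)$ \cite{DeSimone,DL}. Our $MET(n+1)$ is therefore the polytope denoted by $MET(n)$ in \cite{Nikolaev}.

A system of linear inequalities \emph{cuts off} a set of points if all its inequalities are valid for the integral polytope and every point of the set violates at least one of them. For the standard relaxation $BQP_{LP}(n)$ of the Boolean quadric polytope, a small system cuts off every fractional vertex.

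\begin{Theorem}[see \cite{Padberg}]\label{padberg}
The triangle inequalities cut off all fractional vertices of $BQP_{LP}(n)$.
\end{Theorem}

Bondarenko and Uryvaev \cite{BU} showed that the triangle inequalities even cut off every face of $BQP_{LP}(n)$ without integral vertices. Hence one can decide whether a linear function attains its maximum over $BQP_{LP}(n)$ at an integral vertex by comparing two linear programs. This decision problem is called \emph{integer recognition}.

The next step would be to treat the metric polytope in the same way. Nikolaev \cite[Section 4]{Nikolaev}, referring to \cite{BNSS}, states the following question as open.

\medskip
\emph{Can the fractional vertices of $MET(n)$ be cut off by a polynomial number of additional linear constraints?}
\medskip

The natural candidates are local constraints. Let $MET_k(n)$ consist of the vectors whose restriction to every set of at most $k$ points belongs to the cut polytope of that set. Then
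$$MET(n)=MET_3(n)\supseteq MET_4(n)\supseteq\dots\supseteq MET_n(n)=CUT(n),$$
and for fixed $k$ the polytope $MET_k(n)$ has $O(n^k)$ facets. The corresponding relaxations $M_{n,k}$ of $BQP(n)$ were studied in \cite{Nikolaev11,BN,BNSS}. Here $M_{n,3}$ is the metric polytope, and $M_{n,k}$ contains the covariance image of $MET_{k+1}(n+1)$. The closest earlier result known to us is the following.

\begin{Theorem}[see \cite{Nikolaev11}]\label{old}
For sufficiently large $n$, the polytopes $M_{n,4}$ and $M_{n,5}$ contain points such that no decomposition into a convex combination of vertices of $M_{n,3}$ involves an integral vertex.
\end{Theorem}

Such a point lies in a face of the metric polytope that has only fractional vertices. These vertices may nevertheless all be cut off.

Two other lines of work are related. Many vertices of the metric polytope and extreme rays of the metric cone are known \cite{Avis,Laurent,DI}. So are metrics that embed into $\ell_1$ locally but not globally \cite{CMM}. We need both properties at once, and they pull in opposite directions. At a vertex, tight triangle inequalities determine all $\binom n2$ distances, whereas local embeddings are usually found by leaving slack in the distances.

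The exponential extension complexity of $CUT(n)$ \cite{Fiorini} does not decide the question either. With additional variables, a system of polynomial size does cut off all fractional vertices (Proposition \ref{lift}).

We answer the question in the negative. Throughout the paper $\alpha=1/250000$; no constant has been optimized.
\begin{itemize}
\item For all large $n$, a fractional vertex of $MET(n)$ belongs to $MET_{\lfloor\alpha n\rfloor}(n)$ (Theorem \ref{main}). This strengthens Theorem \ref{old} from faces to vertices, and from the level $5$ to a linear level, which is the largest possible order.
\item Every system that cuts off the fractional vertices of $MET(n)$ has $2^{\Omega(n)}$ inequalities, whatever their supports and coefficients. The same is true for $MET_j(n)$ with $3\le j\le\alpha n$ (Theorem \ref{lower}).
\item The polytope $SATP_{LP}(m,n)$ of \cite{BU,Nikolaev} has vertices with arbitrary denominators, as $MET(n)$ does. Nevertheless, polynomially many inequalities cut off all its fractional vertices (Theorem \ref{satp}).
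\end{itemize}

\section{Signed points and tight pairs}

We give every $p\in V$ a formal opposite $-p$ and write $V^\pm$ for the set of \emph{signed points}. A vector $d$ is extended symmetrically to $V^\pm$ by $d(p,p)=0$ and $d(-p,q)=1-d(p,q)$. Then $d\in MET(n)$ if and only if (\ref{tri}) holds for all triples of signed points.

A \emph{perturbation} of $d\in MET(n)$ is a symmetric function $\Delta$ on pairs of signed points such that $\Delta(p,p)=0$, $\Delta(-p,q)=-\Delta(p,q)$, and
$$d(p,r)=d(p,q)+d(q,r)\quad\Longrightarrow\quad \Delta(p,r)=\Delta(p,q)+\Delta(q,r).$$
The point $d$ is a vertex if and only if its only perturbation is zero.

A \emph{realization} of $d$ on a set of points is a measure space $(\Omega,\mu)$ of finite positive mass, with a $\pm1$-valued function for every point of the set, such that
$$d(p,q)=\mu(p\ne q)/\mu(\Omega).$$
We denote a point and its function by the same letter, and the opposite point has the opposite function. A realization exists exactly when the restriction of $d$ belongs to the cut polytope. Sets of measure zero are ignored throughout.

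A pair $\{q,r\}$ is \emph{tight for} $p$ if, in a realization on these three points, the product $pq$ is equal to a constant $\varepsilon$ on the set $\{q\ne r\}$. In that case $d(p,r)=d(p,q)+\varepsilon d(q,r)$, so every perturbation satisfies
\begin{equation}\label{tight}
\Delta(p,r)=\Delta(p,q)+\varepsilon\Delta(q,r).
\end{equation}

\section{Two circles}\label{circles}

Our vertex consists of two long circles, with two additional points attached to every unit step. The tight inequalities allow a cut to pass through a step only if it meets the other circle in a prescribed zone. For any two steps on different circles, at least one lies outside the zone of the other, so no cut is admissible. A small set of points, however, leaves most of every zone unobserved, and local cuts can pass there. We first arrange the zones.

Divide each of two circles $A$ and $B$ into $33$ \emph{segments}, with the \emph{junctions} between them labelled by $\Z_{33}$. On $A$, the segment $a_x$ joins the junctions $x$ and $x+1$. On $B$, the segment $b_y$ joins the junctions $y$ and $y+4$, so the cyclic order is $b_0,b_4,b_8,\dots$.

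For $\tau\in\Z_3$ and $x\in\Z_{33}$, put $y=x+11\tau$. The \emph{system} $K(\tau,x)$ of type $\tau$ consists of the two segments at the junction $x$ of $A$ and the two segments at the junction $y$ of $B$. We order them cyclically:
$$a_{x-1}\to b_{y-4}\to a_x\to b_y\to a_{x-1}.$$
Every segment lies in six systems, one for each type and each of its ends.

A \emph{class} is a pair $c=(K,I)$, where $I$ is a segment of the system $K$. We call $I$ the \emph{home} of $c$, and its successor $H$ in $K$ the \emph{host} of $c$. There are $396$ classes. Every segment is the home of six classes and the host of six classes.

Let $K$ have type $\tau$. It uses one end of $H$ as a junction. The \emph{zone} $Z(c)$ is the system of type $\tau+1$ that uses the other end of $H$; in particular $H\in Z(c)$. We write $c_1,c_2,c_3,c_4$ for the four classes of the system $Z(c)$ in cyclic order, starting from $c_1=(Z(c),H)$. The homes of $c_2$ and $c_4$ lie on the same circle as the home of $c$. Those of $c_1$ and $c_3$ lie on the other circle.

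\begin{Lemma}\label{zones}
The zones have the following properties.
\begin{enumerate}
\item The map $c\mapsto c_1$ is a permutation of the classes.
\item There are no classes $c,c'$, equal or distinct, such that the home of $c'$ lies in $Z(c)$ and the home of $c$ lies in $Z(c')$.
\item The graph on the systems that joins $K$ to $Z(c)$ for every class $c=(K,I)$ is connected.
\end{enumerate}
\end{Lemma}

\begin{proof}
The class $c_1$ determines $H$, then $K$, and then the predecessor $I$ of $H$ in $K$. This proves (1).

Let $c$ be a class of $K(\tau,x)$. If its home is on $A$, then $Z(c)=K(\tau+1,x-11\pm4)$. Hence the index of an $A$-segment of $Z(c)$ minus the index of the home is congruent modulo $33$ to an integer in $[-16,-6]$. If the home is on $B$, then $Z(c)=K(\tau+1,x\pm1)$, and the corresponding difference for $B$-segments is congruent to an integer in $[6,16]$. In neither case can two such differences add up to $0$ modulo $33$. This proves (2) for homes on the same circle.

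For homes on different circles, Table \ref{mixed} lists the index of the $B$-segment minus the index of the $A$-segment, modulo $11$. The sets $\{0,4,8\}$ and $\{1,2,6,7\}$ are disjoint, which completes the proof of (2).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
home & zone on the other circle & differences modulo $11$\\ \hline
$a_{x-1}$ & $b_{y-8},\ b_{y-4}$ & $4,\ 8$\\
$a_x$ & $b_y,\ b_{y+4}$ & $0,\ 4$\\ \hline
$b_{y-4}$ & $a_x,\ a_{x+1}$ & $7,\ 6$\\
$b_y$ & $a_{x-2},\ a_{x-1}$ & $2,\ 1$\\ \hline
\end{tabular}
\medskip
\caption{Zones of the classes of $K(\tau,x)$}
\label{mixed}
\end{table}

Finally, $K(\tau,x)$ is joined to both $K(\tau+1,x-1)$ and $K(\tau+1,x+1)$. Since $33$ is odd, (3) follows.
\end{proof}

Fix an integer $R\ge4$ and put $N=4R$. Divide every segment into $N$ \emph{blocks}. Divide every block into six \emph{runs}, one for each class whose home is this segment. A run consists of $26$ unit \emph{steps}. Thus every step has a class, and we also speak of its home and its zone. Each circle is identified with $\R/L\Z$, where
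$$L=33\cdot N\cdot6\cdot26=20592R,$$
and the step $t$ is the interval $[t-1,t]$. For $C\in\{A,B\}$ and $j\in\Z$ we introduce a signed \emph{circle point} $C(j)$, with $C(j+L)=-C(j)$.

Let the home of a class $c$ lie on $C$, and let $C'$ be the other circle. Fix an interval $[a,b]\subset\R$ that represents the home, and use it to number the steps of class $c$. By Lemma \ref{zones}(2), the home does not belong to $Z(c)$. So the two segments of $Z(c)$ on $C$ are represented by an interval
$$J_c=[i,i'],\qquad b\le i<i'\le a+L.$$
We put $S_c=C(i)$.

The two segments of $Z(c)$ on $C'$ can be represented by an interval in two ways modulo $2L$. A \emph{family} $f$ of the class $c$ is a choice $J'_f=[l,l']$ of one of them, and we put $G_f=C'(l)$. The two families of $c$ are called first and second, in any order. Their points $G_f$ are opposite.

For every step $t$ of class $c$ and each family $f$ of $c$, we introduce one more point $o(t,f)$, called an \emph{apex}. Its \emph{legs} are the pairs that it forms with $C(t-1)$ and with $C(t)$. Up to sign there are $2L$ circle points and $4L$ apexes. They form a set $V$ of $123552R$ points.

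Every family $f$ of a class $c$ also \emph{marks} some steps. It marks one step in every run of each of the classes $c_1,\dots,c_4$. In the first block of the home of $c_s$ it marks $e_s$ additional steps of class $c_s$, where the numbers $e_s$ are given in Table \ref{numbers}.

By Lemma \ref{zones}(1), each system is the zone of eight families. Number them by $\nu=1,\dots,8$. The family $\nu$ uses the place $1+\nu$ of a run for its regular mark, and the places $9+\nu$ and $17+\nu$ for additional marks. Hence no step is marked twice, the first and last steps of a run are unmarked, and no family marks two consecutive steps.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
family & $(e_1,e_2,e_3,e_4)$ & $(2m_1,2m_2,2m_3,2m_4)$\\ \hline
first & $(1,0,0,0)$ & $(R-1,\ R,\ R,\ R)$\\
second & $(2,1,0,0)$ & $(R-1,\ R-1,\ R,\ R)$\\ \hline
\end{tabular}
\medskip
\caption{Additional marks, and the masses used in Section \ref{local}}
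\label{numbers}
\end{table}

\section{Local realizations}\label{local}

A \emph{selection} declares $R$ blocks of every segment, including the first block, to be \emph{open}. The other $3R$ blocks are \emph{closed}. A step is open if its block is open. A circle point is \emph{visible} unless it is interior to a closed block, and an apex is visible if its step is open. Any $R-1$ points are visible in some selection.

Fix a selection. An element of the measure space $(\Omega,\mu)$ will carry a position on each circle. The space is a disjoint union of pieces $O_c$ and $W_c$, two for every class $c$, each of mass $26R$.
\begin{itemize}
\item In $O_c$, the position on the circle of the home is uniform on the $26R$ open steps of class $c$.
\item In $W_c$, this position is uniform on the closed blocks of the home.
\item In both pieces, the position on the other circle is independent and uniform on the closed blocks of the host.
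\end{itemize}
Each of the two positions is lifted to $\R/2L\Z$ by an independent fair coin. Every element also carries an independent auxiliary variable, uniform on $[0,1]$.

The total mass is $396\cdot52R=L$. An open step receives mass $1$. A closed block receives mass $(6\cdot26R+6\cdot52R)/(3R)=156$, which is its length. Therefore the position on either circle is distributed by length.

If $\xi$ is the lifted position on $C$, we put $C(j)=1$ when $\xi-j\in(0,L)$ modulo $2L$, and $C(j)=-1$ otherwise. We will often use the following fact: for $j\le j'\le j+L$,
\begin{equation}\label{arc}
C(j)\ne C(j')\quad\Longleftrightarrow\quad\text{the position on $C$ lies in $(j,j')$ modulo $L$.}
\end{equation}
For an open step $t$, let $E_t$ be the set on which the position on its circle lies in $t$ modulo $L$. It has mass $1$. On $E_t$ the other position lies in a closed block, so the sets $E_t$ of all open steps of both circles are pairwise disjoint.

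For a family $f$ of a class $c$, define $\Pi_f\subseteq\{S_c=G_f\}$ as the union of the following sets:
\begin{itemize}
\item $E_u\cap\{S_c=G_f\}$, of mass $1/2$, for every open step $u$ marked by $f$;
\item a part of $W_{c_s}\cap\{S_c=G_f\}$ of mass $m_s$, for $s=1,\dots,4$ (Table \ref{numbers}).
\end{itemize}
The latter part is obtained by restricting the auxiliary variable to an interval of length $m_s/(13R)\le1/26$. We give disjoint intervals to the eight families with the same zone. Then all the sets $\Pi_f$ are pairwise disjoint. Since the coins are independent, the condition $S_c=G_f$ does not affect the distribution of the positions modulo $L$.

Let $t$ be an open step of class $c$ on the circle $C$. On $\Pi_f$ both positions lie in the zone $Z(c)$. Consequently $\Pi_f$ is disjoint from $E_t$, and
$$C(t-1)=C(t)=S_c=G_f\quad\text{on }\Pi_f.$$
On $E_t\cup\Pi_f$ the position on $C'$ lies in $J'_f$ modulo $L$, since the host belongs to the zone. We define
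\begin{equation}\label{apex}
o(t,f)=\begin{cases}-G_f&\text{on }E_t\cup\Pi_f,\\ C(t)&\text{elsewhere.}\end{cases}
\end{equation}
The two ends of either leg differ exactly on $\Pi_f$ and on a half of $E_t$. The two halves are complementary.

\begin{Lemma}\label{mass}
Project the measure $2\cdot\one_{\Pi_f}\mu$ to the circle $C$, and the measure $(\one_{E_t}+2\cdot\one_{\Pi_f})\mu$ to the circle $C'$. In both cases, the mass of every open step and of every closed block is the number of steps in it that are marked by $f$.
\end{Lemma}

\begin{proof}
Nothing is projected outside the zone, and the assertion for open steps follows from the definition of $\Pi_f$. Under $2\cdot\one_{\Pi_f}\mu$, the closed blocks of the home of $c_s$ receive equal shares of the mass
$$2m_s+2m_{s-1}+R+e_{s-1},$$
with indices modulo $4$. The three contributions come from $W_{c_s}$, from $W_{c_{s-1}}$, and from the $R+e_{s-1}$ open marked steps of class $c_{s-1}$.

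By Table \ref{numbers}, this mass is $3R$ for $s=2,3,4$, and $3R-1$ for $s=1$. The home of $c_1$ is the host of $c$, so $E_t$ supplies the missing unit, again in equal shares. Each of the $3R$ closed blocks thus receives mass $1$, and it contains exactly one step marked by $f$.
\end{proof}

\begin{Lemma}\label{independent}
For any two points $p,q$, the integral $\int pq\,d\mu$ has the same value for all selections in which $p$ and $q$ are visible.
\end{Lemma}

\begin{proof}
For two points of the same circle this follows from (\ref{arc}). For points of different circles the integral is zero, since the coins are independent. By (\ref{apex}),
$$o(t,f)=\tfrac12\bigl(C(t-1)+C(t)\bigr)-w_{t,f},\qquad w_{t,f}=G_f\,(\one_{E_t}+2\cdot\one_{\Pi_f}).$$
It remains to consider the products that involve the functions $w_{t,f}$.

Let $Q$ be a visible point of $C'$. The product $QG_f$ is a function of the position on $C'$ modulo $L$. It is constant on every step and on every closed block. By Lemma \ref{mass}, $\int Qw_{t,f}\,d\mu$ is the sum of its values over the steps of $C'$ marked by $f$. This sum does not depend on the selection.

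Let $Q$ be a visible point of $C$. The integral of $QG_f$ over $E_t$ is zero. On $\Pi_f$ we have $QG_f=QS_c$, and the preceding argument applies on the circle $C$.

Finally, expand $\int w_{t,f}w_{u,h}\,d\mu$. There are three kinds of terms.
\begin{itemize}
\item The set $E_t\cap E_u$ is empty unless $t$ and $u$ are the same step. In that case it has mass $1$, and $G_h=\pm G_f$.
\item The set $\Pi_f\cap\Pi_h$ is empty unless $f=h$. By Lemma \ref{mass}, $2\mu(\Pi_f)$ is the number of steps of $C$ marked by $f$.
\item The set $E_t\cap\Pi_h$ is empty unless $h$ marks $t$, and then it has mass $1/2$. Let $c'$ be the class of $h$. On this set $G_h=S_{c'}$, and one of these two points is a junction of $C'$. So is $G_f$. Since the position on $C'$ lies in the host of $c$, the product $G_fG_h$ is constant, with a sign that does not depend on the selection. The set $E_u\cap\Pi_f$ is treated in the same way.
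\end{itemize}
None of these terms depends on the selection.
\end{proof}

We can now define
\begin{equation}\label{defd}
d(p,q)=\mu(p\ne q)/L,
\end{equation}
using any selection in which $p$ and $q$ are visible. Every selection is a realization of this one vector $d$ on its visible points. Hence
$$d\in MET_{R-1}(|V|)\subseteq MET(|V|).$$
The vector is fractional, because $d(A(j),B(l))=1/2$ for all $j,l$.

\section{Fractional vertices}

We prove that $d$ is a vertex. To check that a pair is tight for a point, we may use any selection in which the three points are visible. Below, the steps under discussion are always taken to be open. At most three blocks have to be opened at a time, which is possible since $R\ge4$.

\begin{Lemma}\label{cases}
Let $p=o(t,f)$ and $v=o(u,h)$ be apexes over different steps of the circles $C$ and $U$, possibly with $U=C$. Suppose that the home of $t$ does not belong to the zone of $u$. Then $pv$ is constant on $\Pi_h$. On $E_u$ we have $p=-G_f$ if $f$ marks $u$, and $p=C(t)$ otherwise. Moreover, the following statements hold.
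\begin{enumerate}
\item[(a)] If $U=C$ and $f$ does not mark $u$, or if $U\ne C$ and $f$ marks $u$, then one of the legs of $v$ is tight for $p$.
\item[(b)] If $U\ne C$ and $f$ does not mark $u$, then $pv$ is constant on $E_u\cup\Pi_h$.
\item[(c)] If $U=C$ and $f$ marks $u$, then $pv$ is constant on $E_u$. For one of the two apexes $v$ over $u$, it is constant on $E_u\cup\Pi_h$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $h=f$, then $p=v$ on $\Pi_h$. Otherwise $\Pi_h$ is disjoint from $\Pi_f$ and from $E_t$, so $p=C(t)$ on it. There both positions lie in the zone of $u$, while $C(t)$ is not interior to this zone. The function $v$ equals $-U(u)=-G_h$ on $\Pi_h$. One of these two points lies on $C$, and it is not interior to the zone either. By (\ref{arc}), $pv$ is constant on $\Pi_h$.

If $f$ does not mark $u$, then $E_u$ is disjoint from $E_t\cup\Pi_f$, and $p=C(t)$ on $E_u$. Suppose that $f$ marks $u$, and let $c$ be the class of $t$. The class of $u$ is one of $c_1,\dots,c_4$, so on $E_u$ both positions lie in $Z(c)$. Hence $C(t)=S_c$ on $E_u$. Where $S_c=G_f$, we are in $\Pi_f$ and $p=-G_f$. Where $S_c=-G_f$, we have $p=C(t)=-G_f$ again.

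(a) In both cases $p$ coincides on $E_u$ with a signed point of the circle $U$, so $pU(u)$ is constant on $E_u$. The two legs of $v$ are separated on the two halves of $E_u$ where $v=U(u)$ and $v=-U(u)$, respectively. Thus $pv$ takes opposite constant values on these halves. One of them is the value of $pv$ on $\Pi_h$, and the corresponding leg is tight.

(b) Here $h\ne f$, so $pv=-C(t)G_h$ on $E_u\cup\Pi_h$. On this set the position on $C$ lies in $J'_h$ modulo $L$, and $C(t)$ is not interior to that arc. Hence the product is constant.

(c) On $E_u$ we have $pv=G_fG_h$. Both factors are junctions of the other circle, on which the position lies in a single segment. So this product is constant, and it changes sign when $h$ is replaced by the other family of its class. Neither family equals $f$, since a family marks no step of its own home. On $\Pi_h$ we therefore have $pv=-C(t)C(u)$. This constant is the same for both families, because they have the same zone. The two constants agree for one of the families.
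\end{proof}

\begin{Proposition}\label{rigid}
The vector $d$ defined by (\ref{defd}) is a vertex of $MET(|V|)$.
\end{Proposition}

\begin{proof}
Let $\Delta$ be a perturbation of $d$. For a step $u$ of a circle $U$, put $\lambda_u=\Delta(U(u-1),U(u))$. This number does not change when $u$ is shifted by $L$. By (\ref{arc}), distances along a circle are additive, so
\begin{equation}\label{additive}
\Delta(U(j),U(j'))=\sum_{j<u\le j'}\lambda_u\qquad(j\le j'\le j+L).
\end{equation}
Suppose that $v=o(u,h)$ and that a signed point $p$ satisfies $pv=\varepsilon$ on $E_u\cup\Pi_h$. Then both legs of $v$ are tight for $p$, and (\ref{tight}) gives
\begin{equation}\label{both}
\Delta(p,U(u))-\Delta(p,U(u-1))=\varepsilon\bigl(\Delta(v,U(u))-\Delta(v,U(u-1))\bigr).
\end{equation}
We show that $\Delta=0$ in five steps.

\medskip
\emph{Step 1. Points of different circles.} Put $F(j,l)=\Delta(A(j),B(l))$. Take a step $t$ of $A$ and a step $u$ of $B$. By Lemma \ref{zones}(2), one of them lies outside the zone of the other. Say that $t$ lies outside the zone of $u$; the other case is symmetric.

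Let $v=o(u,h)$. The functions $A(t-1)v$ and $A(t)v$ equal the same constant on $E_u\cup\Pi_h$. Applying (\ref{both}) to both points, we obtain
$$F(t,u)-F(t,u-1)=F(t-1,u)-F(t-1,u-1).$$
As $F$ changes sign under a shift of either argument by $L$, this holds for all integers $t,u$.

Thus $F(t,l)-F(t-1,l)$ does not depend on $l$. It changes sign when $l$ is shifted by $L$, so it is zero. Then $F(j,l)$ does not depend on $j$, and for the same reason $F=0$.

Apply (\ref{both}) once more, to an arbitrary apex $o(t,f)$ and the point $G_f$. It shows that $\Delta$ has the same value on both legs of this apex. We denote the value by $z_{t,f}$. From now on, the left side of (\ref{both}) is zero whenever that formula applies.

\medskip
\emph{Step 2. An apex and the circle points outside its zone.} Fix $p=o(t,f)$, where $t$ has class $c$ and lies on $C$. Write $z=z_{t,f}$, $J_c=[i,i']$ and $J'_f=[l,l']$.

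On $E_t\cup\Pi_f$, every point $Q$ of $C'$ that is not interior to the zone is equal to $G_f$ throughout, or to $-G_f$ throughout. By (\ref{tight}) and Step 1, $\Delta(p,Q)=z$ in the first case and $\Delta(p,Q)=-z$ in the second. In particular,
\begin{equation}\label{endsother}
\Delta(p,C'(l))=z,\qquad\Delta(p,C'(l'))=-z.
\end{equation}

If $t\le j\le i$, then $C(j)=C(t)$ on $E_t\cup\Pi_f$. If $i'\le j\le t-1+L$, then $C(j)=C(t)$ on $E_t$ and $C(j)=-C(t)$ on $\Pi_f$. In the latter case $C(j)=p$ wherever $p\ne C(t-1)$. So in each case a leg of $p$ is tight for $C(j)$, and (\ref{tight}) and (\ref{additive}) give
\begin{equation}\label{endsown}
\Delta(p,C(j))=\begin{cases}
z+\sum_{t<u\le j}\lambda_u,& t\le j\le i,\\[2pt]
-z+\sum_{t\le u\le j}\lambda_u,& i'\le j\le t-1+L.
\end{cases}
\end{equation}

\medskip
\emph{Step 3. Crossing the zone.} Let $u$ be a step in $J_c$ or in $J'_f$, on the circle $U$. By Lemma \ref{zones}(2), the home of $t$ is not in the zone of $u$, so Lemma \ref{cases} applies. We claim that
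\begin{equation}\label{increment}
\Delta(p,U(u))-\Delta(p,U(u-1))=\begin{cases}
\lambda_u,&U=C,\ f\text{ does not mark }u,\\
0,&U=C,\ f\text{ marks }u,\\
0,&U=C',\ f\text{ does not mark }u,\\
-\lambda_u,&U=C',\ f\text{ marks }u.
\end{cases}
\end{equation}
In the first case $p=C(t)=U(u-1)$ on $E_u$, and in the last case $p=-G_f=U(u)$ on $E_u$. Both values follow from (\ref{tight}). The two zeros follow from (\ref{both}) and parts (c) and (b) of Lemma \ref{cases}.

Let $M_f$ and $M'_f$ be the sets of steps marked by $f$ on $C$ and on $C'$, respectively. Sum (\ref{increment}) over $J'_f$ and compare with (\ref{endsother}). Then sum it over $J_c$ and compare with (\ref{endsown}) for $j=i$ and $j=i'$. We obtain
\begin{equation}\label{two}
2z_{t,f}=\sum_{u\in M'_f}\lambda_u,\qquad\qquad 2z_{t,f}=\lambda_t+\sum_{u\in M_f}\lambda_u.
\end{equation}

\medskip
\emph{Step 4. Lengths of steps.} By (\ref{two}),
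$$\lambda_t=\sum_{u\in M'_f}\lambda_u-\sum_{u\in M_f}\lambda_u.$$
The right side does not depend on the step $t$ of class $c$. Hence $\lambda$ is constant on each class, and we write $\lambda(c)$ for its value. The first and second families of $c$ give
\begin{align*}
\lambda(c)&=(N+1)\lambda(c_1)-N\lambda(c_2)+N\lambda(c_3)-N\lambda(c_4),\\
\lambda(c)&=(N+2)\lambda(c_1)-(N+1)\lambda(c_2)+N\lambda(c_3)-N\lambda(c_4).
\end{align*}
Therefore $\lambda(c_1)=\lambda(c_2)$. By Lemma \ref{zones}(1), every class occurs as $c_1$, so $\lambda$ is constant on the four classes of each system. The first equation now reads $\lambda(c)=\lambda(c_1)$. By Lemma \ref{zones}(3), all the numbers $\lambda_u$ are equal.

Their sum over a circle is $\Delta(A(0),-A(0))=0$. Thus they all vanish, and so do all $z_{t,f}$, by (\ref{two}). Steps 1--3 and (\ref{additive}) now show that $\Delta(p,Q)=0$ whenever $Q$ is a circle point.

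\medskip
\emph{Step 5. Pairs of apexes.} Let $p=o(t,f)$ and $v=o(u,h)$ be distinct apexes, with $t$ on $C$. If a leg of $v$ is tight for $p$, then $\Delta(p,v)=0$ by (\ref{tight}) and Step 4. This happens when $t$ and $u$ are the same step, since then $pv=-1$ on $E_u\cup\Pi_h$.

Otherwise, by Lemma \ref{zones}(2), we may assume that the home of $t$ is not in the zone of $u$. In cases (a) and (b) of Lemma \ref{cases}, a leg of $v$ is tight for $p$.

It remains to treat case (c), where $u$ lies on $C$ and is marked by $f$. The steps $u\pm1$ lie in the same run as $u$ and are marked by neither $f$ nor $h$. Put $v^\pm=o(u\pm1,h)$. Case (a) applies to the pairs $(p,v^\pm)$ and $(v,v^\pm)$, and gives
$$\Delta(p,v^\pm)=\Delta(v,v^\pm)=0.$$
By (\ref{apex}), $\{v\ne v^\pm\}\subseteq E_u\cup E_{u\pm1}$. On $E_{u-1}\cup E_{u+1}$ we have $pv=C(t)C(u)$. By (\ref{arc}), this product takes opposite constant values on the two sets. On $E_u$ the product $pv$ is constant as well. Therefore one of the pairs $\{v,v^-\}$ and $\{v,v^+\}$ is tight for $p$, and $\Delta(p,v)=0$.
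\end{proof}

\begin{Theorem}\label{main}
For every $n\ge500000$, the polytope $MET(n)$ has a fractional vertex whose restriction to every set of at most $\alpha n$ points belongs to the cut polytope.
\end{Theorem}

\begin{proof}
Put $R=\lfloor n/123552\rfloor$. Then $R\ge4$ and $R-1\ge n/123552-2\ge\alpha n$. Section \ref{local} and Proposition \ref{rigid} give the required vertex on $123552R$ points.

Add copies of one point until there are $n$ points. Copying preserves local realizations. It also preserves vertices, because it identifies the smaller metric polytope with a face $d(p,p')=0$ of the larger one.
\end{proof}

The metric cone is defined by the inequalities (\ref{tri}) alone. A semimetric embeds isometrically into $\ell_1$ if and only if it is a nonnegative combination of cuts \cite{DL}.

\begin{Corollary}\label{cone}
For every $n\ge500000$, the metric cone on $2n$ points has an extreme ray that is not generated by a cut and whose restriction to every set of at most $\alpha n$ points embeds isometrically into $\ell_1$.
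\end{Corollary}

\begin{proof}
Extend the vertex $d$ of Theorem \ref{main} to $V^\pm$. The local realizations give the embeddings. The semimetric takes both values $1/2$ and $1$, so it is not a multiple of a cut.

Let $d=d'+d''$ be a sum of two semimetrics. Then $d'$ satisfies all triangle equalities of $d$. In particular,
$$d'(p,-p)=d'(p,q)+d'(q,-p)\qquad\text{for all }p,q\in V^\pm.$$
Adding these equalities for $q$ and $-q$, we get an expression for $2d'(p,-p)$ that is symmetric in $p$ and $q$. Hence $d'(p,-p)$ is a constant $\gamma$, and $d'(-p,q)=\gamma-d'(p,q)$. Thus $d'-\gamma d$ is a perturbation of $d$, and $d'=\gamma d$.
\end{proof}

\section{Number of additional constraints}

Theorem \ref{main} excludes constraints with small support. To exclude arbitrary constraints, we show that one inequality removes only a few symmetric copies of our vertex. The idea of finding convex combinations of the unwanted points inside the integral polytope comes from the hiding sets of Kaibel and Weltge \cite{KW}. We combine it with the standard count of cubes in a dense set (see \cite{Gowers}).

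Put $X(p,q)=1-2d(p,q)$. For $\sigma\in\{\pm1\}^V$, the \emph{switching} $d^\sigma$ is defined by
$$X^\sigma(p,q)=\sigma_p\sigma_qX(p,q)$$
(see \cite{BM,DL}). It is an affine automorphism of every polytope $MET_k(n)$, and it takes fractional vertices to fractional vertices.

\begin{Lemma}\label{switch}
Let $d\in MET_k(n)$ with $k<n$, and let $r$ be an integer with $2^r\ge2en/(k+1)$. An inequality valid for $CUT(n)$ is violated by $d^\sigma$ for at most a fraction $2^{-(k+1-r)/2^r}$ of all $\sigma\in\{\pm1\}^V$.
\end{Lemma}

\begin{proof}
Let $F$ be the set of violating $\sigma$, and let $\delta$ be its density in the group $\{\pm1\}^V$. Choose $\sigma,\tau_1,\dots,\tau_r$ independently and uniformly from this group. Consider the cube of elements
$$\sigma_I=\sigma\prod_{i\in I}\tau_i,\qquad I\subseteq\{1,\dots,r\}.$$
The whole cube lies in $F$ with probability at least $\delta^{2^r}$. Indeed, $F\cap\tau_rF$ has mean density $\delta^2$, and the bound follows by induction on $r$ and Jensen's inequality.

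Partition $V$ into $2^r$ cells according to the values $(\tau_1(p),\dots,\tau_r(p))$. The average of $X^{\sigma_I}(p,q)$ over all $I$ is $X^\sigma(p,q)$ if $p$ and $q$ lie in the same cell, and $0$ otherwise.

Suppose that every cell has at most $k$ points. Realize $d^\sigma$ on the cells independently, and multiply the functions of each cell by an independent random sign. This realizes the average of the vectors $d^{\sigma_I}$ on all of $V$. The average therefore belongs to $CUT(n)$, and the cube cannot lie in $F$.

It follows that $\delta^{2^r}$ is at most the probability that some cell has more than $k$ points:
$$\delta^{2^r}\le2^r\binom n{k+1}2^{-r(k+1)}\le2^r\left(\frac{en}{(k+1)2^r}\right)^{k+1}\le2^{r-k-1}.\qedhere$$
\end{proof}

\begin{Theorem}\label{lower}
There is a constant $\beta>0$ such that, for all sufficiently large $n$, every system that cuts off all fractional vertices of $MET(n)$ has at least $2^{\beta n}$ inequalities. The same holds for $MET_j(n)$, for every $j$ with $3\le j\le\alpha n$.
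\end{Theorem}

\begin{proof}
Let $d$ be the vertex of Theorem \ref{main}, and put $k=\lfloor\alpha n\rfloor$. Each $d^\sigma$ is a fractional vertex of $MET(n)$ that belongs to $MET_j(n)$. Hence it is also a vertex of $MET_j(n)$.

Since $2e/\alpha<2^{21}$, Lemma \ref{switch} applies with $r=21$. At least $2^{(\alpha n-21)/2^{21}}$ inequalities are needed to cut off all the vectors $d^\sigma$.
\end{proof}

In particular, the method of \cite{BU} cannot be extended to the metric polytope, and this does not depend on any complexity assumption.

\begin{Corollary}
Let $n$ be sufficiently large, and let $P$ be obtained from $MET(n)$ by adding fewer than $2^{\beta n}$ inequalities valid for $CUT(n)$. Then some linear function has equal maxima over $P$ and over $MET(n)$, and attains this maximum at no integral vertex.
\end{Corollary}

\begin{proof}
By Theorem \ref{lower}, $P$ contains a fractional vertex of $MET(n)$. Take a linear function whose maximum over $MET(n)$ is attained only at this vertex.
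\end{proof}

\section{Polynomial systems of constraints}

Theorem \ref{lower} concerns inequalities in the original variables. This restriction is essential, as the following standard consequence of disjunctive programming \cite{Balas} shows.

\begin{Proposition}\label{lift}
There is a polytope between $CUT(n)$ and $MET(n)$ that has an extended formulation of size $O(n^5)$ and contains no fractional vertex of $MET(n)$.
\end{Proposition}

\begin{proof}
For each pair $p,q$, take the convex hull of the faces $d(p,q)=0$ and $d(p,q)=1$ of $MET(n)$. It contains all cuts and has an extended formulation of size $O(n^3)$. A vertex of $MET(n)$ in this hull lies in one of the two faces. The intersection of all these hulls has the required properties.
\end{proof}

For the 3-SAT relaxation polytope, additional variables are not needed. A point of $SATP_{LP}(m,n)$ is an $m\times n$ array of blocks. The block $(i,j)$ is a probability distribution of a pair $(y_i,z_j)\in\{1,2\}\times\{1,2,3\}$. The distribution of $y_i$ is the same throughout the row $i$, and that of $z_j$ is the same throughout the column $j$. The integral polytope $SATP(m,n)$ consists of the arrays that come from a joint distribution of all the variables \cite{Nikolaev}.

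\begin{Theorem}\label{satp}
Let $m,n\ge2$. Impose the inequalities of $SATP(2,2)$ on every $2\times2$ subarray of blocks. These $O(m^2n^2)$ inequalities cut off all fractional vertices of $SATP_{LP}(m,n)$.
\end{Theorem}

\begin{proof}
The inequalities are clearly valid. Let $x$ be a vertex of $SATP_{LP}(m,n)$ that satisfies them. If all the variables $y_i$ are deterministic, then independent variables $z_j$ give a joint distribution. In that case $x\in SATP(m,n)$, and the vertex is integral.

Suppose that some $y_i$ takes both values with positive probability. Fix $s\ne i$. For a column $j$, consider the distributions of $(y_i,y_s,z_j)$ that agree with the blocks $(i,j)$ and $(s,j)$. The possible values of $\Pr(y_i=y_s=1)$ form a closed interval. By assumption, the intervals of any two columns intersect, so all $n$ intervals have a common point. We can therefore choose these distributions so that the distribution of $(y_i,y_s)$ does not depend on $j$. Do this for every $s\ne i$.

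Condition the chosen distributions, and the blocks of the row $i$, on $y_i=l$, where $l=1,2$. In the resulting array $x^l$, the distribution of $y_s$ does not depend on the column, by our choice. The distribution of $z_j$ does not depend on the row, since it is determined by the block $(i,j)$. Thus $x^1$ and $x^2$ are distinct points of $SATP_{LP}(m,n)$, and
$$x=\Pr(y_i=1)\,x^1+\Pr(y_i=2)\,x^2.$$
This contradicts the assumption that $x$ is a vertex.
\end{proof}

The passage from two columns to all columns in this proof is also contained in Pironio's description of the Bell polytopes in which one party has two binary measurements \cite{Pironio}.

\section{Conclusions}

We have determined, for each of the three relaxations compared in \cite{Nikolaev}, whether polynomially many inequalities can cut off its fractional vertices. They can for $BQP_{LP}(n)$, by Padberg's theorem, and for $SATP_{LP}(m,n)$. The metric polytope requires exponentially many. It has fractional vertices that no valid inequality on at most $\alpha n$ points detects, and the lower bound persists for the relaxations $MET_j(n)$ up to a linear level.

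The exact number of inequalities remains open. Each vertex of $MET(n)$ is determined by $\binom n2$ of the $4\binom n3$ triangle inequalities, so using one inequality for each fractional vertex gives the upper bound $2^{O(n^2\log n)}$. It would also be interesting to find the largest possible constant $\alpha$ in Theorem \ref{main}, and to decide whether the vertex can be chosen so that its matrix $X$ is positive semidefinite.

\end{document}
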